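# Robust Event-Based Control: Periodic Controllers and Plant-Independent Triggering Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies output-feedback stabilization of a linear plant with additive frequency-domain uncertainty, when the measurement and the control pass through a static event trigger with relative threshold $\sigma$. The $H_\infty$ design of Zhang and Li confines $\sigma$ to a plant-dependent range, which lies below $1/\sqrt2$ and can be arbitrarily small. We enlarge this range with linear periodic controllers, leaving the trigger unchanged. For a prescribed uncertainty radius and any stabilizable and detectable plant, we give a sufficient condition in the form of a two-phase $H_\infty$ problem of plant order. It is solvable whenever the earlier problem is, and can admit thresholds larger by an unbounded factor. We then prove that, for a generic single-input single-output (SISO) plant of any order, robust stabilization with some positive radius is possible if and only if $\sigma<1$. Generic square plants admit every $\sigma<1/\sqrt2$, and every SISO plant admits a threshold depending only on its order. In these last three statements the radius depends on the plant and the threshold, and may be small.

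## 1 Introduction

In event-based control, a signal is resampled when its held value becomes too inaccurate. A common rule compares the sampling error with a fixed fraction of the signal itself [3,4]. Later developments include dynamic triggers [5], triggers with a waiting time [6], and comparisons with optimal periodic sampling at a given $H_\infty$ level [7,8].

Robustness to unmodeled dynamics was studied for consensus networks in [2], and for general linear plants by Zhang and Li [1]. Theorem 2 of [1] combines the sampling errors and the uncertainty into one norm-bounded operator, and obtains a linear time-invariant (LTI) controller from an $H_\infty$ problem of plant order. The admissible threshold is less than the reciprocal of the optimal $H_\infty$ level. A similar reduction is known for logarithmic quantization [9].

A sharper analysis of the triggering inequality cannot remove this dependence on the plant while the controller is LTI. The inequality admits constant gain errors, so Tannenbaum's bound on the gain margin [10] applies. An unstable pole close to an unstable zero then forces the threshold to be close to zero (Proposition 1).

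This paper uses the fact that the static triggering inequality holds at every instant. An error allowance created while the signals are large cannot be spent later, when they are small. A controller that separates measuring from acting can exploit this. We obtain two results.

1. For any stabilizable and detectable plant and a prescribed radius, a two-phase $H_\infty$ problem of plant order, when solvable, yields a robust periodic controller (Theorem 1). It covers all thresholds and radii certified by [1, Theorem 2]. For the plants $kP_0$, $0<k\le1$, it retains any fixed fraction below one half of the optimal continuous-time radius, with a threshold independent of $k$ (Corollary 1). If $P_0$ is SISO with a simple pole in the open right half-plane, LTI designs based on the triggering inequality require a threshold $O(k)$.

2. If only a positive radius is required, the threshold can be made independent of the poles, zeros and gain of the plant (Theorem 2). For generic SISO plants the exact range is $\sigma<1$ (Theorem 3). For generic square plants the range includes every threshold that [1, Theorem 2] can certify for any plant. For an arbitrary SISO plant, we obtain a range that depends only on the degrees of the quotients in its continued fraction.

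Periodic compensation is a classical way to enlarge gain margins [11–13], and controllers that alternate between phases appear in [14,15]. The unknown gains in [11–14] are constant or vary slowly relative to the period of the controller. The gains created by an event trigger may vary arbitrarily fast, and they couple the input and output channels. Handling such gains for unstable nonminimum-phase plants is the main task here. The construction uses the continued-fraction realization from partial realization theory [16], together with standard averaging and high-gain arguments.

Sections 2 and 3 give the preliminaries and the problem. Section 4 proves the main results. Section 5 treats dynamic triggers and multiplicative uncertainty, Section 6 gives comparisons and examples, and Section 7 concludes.

## 2 Mathematical Preliminaries

### 2.1 Signals and Sector-Bounded Gains

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_t$ for the norm of $\mathcal L_2[0,t]$. The letter $c$ denotes positive constants that may change from line to line. A property of triples $(A,B,C)$ of fixed dimensions is *generic* if it holds outside a proper algebraic subset.

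For $0\le\sigma<1$, let
$$
\mathcal S(\sigma)=\{S:\ |Sa-a|\le\sigma|Sa|\ \text{ for all }a\}
=\{S:\ \|(1-\sigma^2)S-I\|\le\sigma\}. \tag{1}
$$
The two descriptions agree by completing the square. This set of square matrices is compact, convex, and invariant under orthogonal similarity. Each $S\in\mathcal S(\sigma)$ satisfies $|Sa|\ge|a|/(1+\sigma)$ and turns every vector by an angle of at most $\arcsin\sigma$.

### 2.2 Robust Control Theory

Besides the strict bounded real lemma [19], we use two known results.

**Lemma 1** ([17]). Suppose a standard $H_\infty$ problem with $D_{22}=0$ has a stabilizing controller with closed-loop norm less than $\gamma$, and $\|D_{11}\|<\gamma$. Then it has a strictly proper such controller, of order at most that of the plant.

**Lemma 2** ([18,19]). Let $(A,B,C)$ be a minimal realization of $P$. The infimum, over stabilizing $K$, of
$$
\left\|\begin{bmatrix}I\\K\end{bmatrix}(I-PK)^{-1}\begin{bmatrix}I&P\end{bmatrix}\right\|_\infty \tag{2}
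$$
is $\sqrt{1+\lambda_{\max}(Q_1Q_2)}$. Here $Q_1,Q_2$ are the stabilizing solutions of
$$
A^TQ_1+Q_1A-Q_1BB^TQ_1+C^TC=0,\qquad AQ_2+Q_2A^T-Q_2C^TCQ_2+BB^T=0 .
$$

Let $\gamma_j$ be this infimum for $P=1/s^j$, and put
$$
b_r=\min_{1\le j\le r}\gamma_j^{-1}>0 .
$$
For example, $b_1=1/\sqrt2$ and $b_2=(4+2\sqrt2)^{-1/2}\approx0.383$.

### 2.3 Ladder Realizations

**Definition 1.** Consider a triple $(A,B,C)$ of order $n\ge1$, with $m$ inputs $\hat u$ and $m$ outputs $y=Cx$. It is *terminal* if $\operatorname{rank}B=\operatorname{rank}C=n$. A terminal triple is a *ladder of index* 1. Recursively, a triple is also a ladder if it is similar to
$$
y^{(r)}=\sum_{j<r}F_jy^{(j)}+H\hat u+C'x',\qquad \dot x'=A'x'+B'y, \tag{3}
$$
with state $(y,\dots,y^{(r-1)},x')$, where $H$ is nonsingular and the *tail* $(A',B'H,C')$ is either absent or a ladder. Its index is the larger of $r$ and the index of the tail.

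**Lemma 3.** (i) A minimal realization of a nonzero strictly proper SISO transfer function is a ladder. Its index is the largest degree of a quotient in Euclid's algorithm for the denominator and the numerator, and hence is at most its order.

(ii) For all $n$ and $m$, a generic square triple is minimal and is a ladder of index 1.

**Proof.** (i) Let $P$ have order $n$ and relative degree $r$. Division gives $1/P=q-P'$, where $q$ is a polynomial of degree $r$ and $P'$ is strictly proper of order $n-r$. The equation $q(d/dt)y=\hat u+P'y$ gives a realization (3) of order $n$, which is therefore minimal. Its tail is a minimal realization of a nonzero multiple of $P'$, or is absent if $r=n$. Induction proves the claim.

(ii) Generic triples are minimal, and are terminal if $n\le m$. If $n>m$, then generically $H=CB$ is nonsingular. Writing $x=BH^{-1}y+x'$ with $x'\in\ker C$ gives (3) with $r=1$.

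Partition $C=[C_a\ C_b]$, with $C_a$ square and generically nonsingular, and use the last $n-m$ entries as coordinates on $\ker C$. The tail is then a rational function of $(A,B,C)$. At $B=C^T=[I\ 0]^T$ it equals $(A_{22},A_{21},A_{12})$, which is arbitrary. Hence the preimage of a proper algebraic set of tails lies in a proper algebraic set, and induction applies. $\square$

## 3 Problem Formulation

### 3.1 Feedback Loop Structure

The plant $P_0+\Delta$ is given by
$$
\dot x=Ax+B\hat u,\qquad y=Cx+d,\qquad d=\Delta\hat u, \tag{4}
$$
where $\Delta\in\mathcal{RH}_\infty$ and $\|\Delta\|_\infty\le\eta$. As in the state-space model of [1], $\Delta$ is strictly proper.

**Assumption 1.** The nominal plant is stabilizable and detectable.

The controller is
$$
\dot x_c=A_c(t)x_c+B_c(t)\hat y,\qquad u=C_c(t)x_c . \tag{5}
$$
Its matrices are periodic, piecewise constant and right-continuous. It may also reset $x_c$ to zero at the end of each period. It uses neither $\hat u$ nor the event times. We write $X=(x,x_c)$.

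### 3.2 Event-Triggered Mechanism

The samplers receive $q=(y,u)+w$, where $w$ is a continuous disturbance. A free response of $\Delta$ can be included in $w$, so we take $\Delta$ initially at rest.

The held signal $v=(\hat y,\hat u)$ equals $q(t_j)$ on $[t_j,t_{j+1})$, with $t_0=0$. The sampling error is $\epsilon=(\epsilon_y,\epsilon_u)=v-q$. The next event occurs at the first time when the triggering function of [1],
$$
f=|\epsilon|^2-v^T\Omega v-\mu e^{-\nu t},\qquad \Omega=\operatorname{diag}(\Omega_1,\Omega_2)>0,\quad \mu,\nu>0, \tag{6}
$$
is nonnegative. Thus $f\le0$ along every solution. The *thresholds* are
$$
\sigma_i=\sqrt{\lambda_{\max}(\Omega_i)},\qquad \sigma=\max\{\sigma_1,\sigma_2\}.
$$

**Lemma 4.** For every controller (5), solutions exist for all time and there is no Zeno behavior.

**Proof.** We have $|v(t)|\le\sup_{s\le t}|q(s)|$. Gronwall's inequality therefore bounds the states of the plant, the controller and $\Delta$ on bounded time intervals. Right-continuity of $q$ gives $t_{j+1}>t_j$.

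Suppose $t_j\uparrow T<\infty$. Just before $T$ the coefficients are constant and there is no reset, so $q$ has a left limit at $T$. This contradicts $|q(t_{j+1})-q(t_j)|^2\ge\mu e^{-\nu T}$. $\square$

### 3.3 Robust Control Objective

**Definition 2.** The loop is *robustly stable with radius* $\eta$ if there is a constant $c$ such that
$$
\|X\|_t+\|v\|_t\le c\big(|X(0)|+\|w\|_t+\sqrt{\mu/\nu}\,\big) \tag{7}
$$
for all $t$, all $X(0)$, all $w$ and all admissible $\Delta$.

For comparison, let $M$ be the map $(\epsilon,d)\mapsto v$ under a stabilizing LTI controller. The design condition of [1, Theorem 2] is
$$
\max\{\sigma_1^2,\ \sigma_2^2+\eta^2\}\,\|M\|_\infty^2<1 . \tag{8}
$$
Since $\hat y=Cx+d+\epsilon_y$ when $w=0$, we have $\|M\|_\infty\ge\sqrt2$. Thus (8) implies $\sigma<1/\sqrt2$.

We denote the optimal radius for continuous-time LTI feedback, without samplers [20], by
$$
\eta^*(P_0)=\sup_{K\text{ stabilizing}}\|K(I-P_0K)^{-1}\|_\infty^{-1}.
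$$

## 4 Robust Event-Triggered Stabilizing Control

### 4.1 Design for a Prescribed Uncertainty Radius

Since $f\le0$ holds pointwise, it remains valid after multiplication by any positive function of time. We use a function with two values $\rho_1,\rho_2>0$, taken during fractions $\theta_1,\theta_2>0$ of each period, where $\theta_1+\theta_2=1$.

Consider the LTI system
$$
\dot x=Ax+B(\theta_1\hat u_1+\theta_2\hat u_2),\qquad
\hat u_i=u_i+\epsilon_{u,i},\qquad \hat y_i=Cx+d_i+\epsilon_{y,i}. \tag{9}
$$
With $v_i=(\hat y_i,\hat u_i)$ and $\epsilon_i=(\epsilon_{y,i},\epsilon_{u,i})$, set
$$
g_i=(\sqrt{\rho_i}\,\epsilon_i,\ d_i),\qquad z_i=(\sqrt{\rho_i}\,\Omega^{1/2}v_i,\ \eta\hat u_i).
$$
The *two-phase problem* has exogenous inputs $\sqrt{\theta_i}g_i$, regulated outputs $\sqrt{\theta_i}z_i$, controls $u_i$ and measurements $\hat y_i$, for $i=1,2$. It is a standard $H_\infty$ problem of the same order as $P_0$.

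**Theorem 1.** Suppose the controller
$$
\dot x_c=A_cx_c+\theta_1B_{c,1}\hat y_1+\theta_2B_{c,2}\hat y_2,\qquad u_i=C_{c,i}x_c
$$
stabilizes (9) with closed-loop norm less than one. Let $i(t)$ be $h$-periodic, equal to 1 on $[0,\theta_1h)$ and to 2 on $[\theta_1h,h)$. Then, for all sufficiently small $h$, the controller
$$
\dot x_c=A_cx_c+B_{c,i(t)}\hat y,\qquad u=C_{c,i(t)}x_c \tag{10}
$$
makes the event-triggered loop robustly stable with radius $\eta$.

**Proof.** In the event-triggered loop, put
$$
g=\big(\sqrt{\rho_{i(t)}}\,(\epsilon+w),\ d\big),\qquad z=\big(\sqrt{\rho_{i(t)}}\,\Omega^{1/2}v,\ \eta\hat u\big).
$$
During phase $i$ the loop has the form $\dot X=\mathcal A_iX+\mathcal B_ig$, $z=\mathcal C_iX+\mathcal D_ig$. The closed loop of (9) is
$$
\dot X=\sum_i\theta_i(\mathcal A_iX+\mathcal B_ig_i),\qquad z_i=\mathcal C_iX+\mathcal D_ig_i .
$$
Choose $\lambda<1$ larger than its norm, and define
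$$
\Phi_i(\Pi;X,g)=2X^T\Pi(\mathcal A_iX+\mathcal B_ig)+|\mathcal C_iX+\mathcal D_ig|^2-\lambda^2|g|^2 .
$$
The bounded real lemma gives $\Pi_0>0$ such that $\sum_i\theta_i\Phi_i(\Pi_0;X,g_i)$ is negative definite in $(X,g_1,g_2)$. In particular, $\|\mathcal D_i\|<\lambda$. Hence $\max_g\Phi_i(\Pi;X,g)=X^TR_i(\Pi)X$, where $R_i$ is symmetric and polynomial in $\Pi$, and
$$
\bar R=\theta_1R_1(\Pi_0)+\theta_2R_2(\Pi_0)<0 .
$$

Let
$$
\Pi(t)=\Pi_0+\int_0^t\big(\bar R-R_{i(s)}(\Pi_0)\big)\,ds .
$$
This function is periodic and equals $\Pi_0+O(h)$. For small $h$ it is positive definite, and
$$
\dot\Pi+R_{i(t)}(\Pi)=\bar R+O(h)\le-aI
$$
for some $a>0$. Integrating the derivative of $X^T\Pi X$ gives
$$
a\|X\|_t^2+\|z\|_t^2\le\lambda^2\|g\|_t^2+X(0)^T\Pi_0X(0). \tag{11}
$$

Now multiply $f\le0$ by $\rho_{i(t)}$, integrate, and add $\|d\|_t^2\le\eta^2\|\hat u\|_t^2$. The triangle inequality yields
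$$
\|g\|_t\le\|z\|_t+\sqrt{\max_i\rho_i}\,\big(\|w\|_t+\sqrt{\mu/\nu}\,\big).
$$
Since $\lambda<1$ and $|v|\le c|z|$, this and (11) imply (7). $\square$

**Remark 1.** The two-phase problem is solvable whenever (8) is. The problem in [1] has $\|D_{11}\|=\sqrt2\le\|M\|_\infty$, so by Lemma 1 its controller can be taken strictly proper. Use this controller in both phases, with $\rho_1=\rho_2=1$. By (8), the map $g\mapsto z$ of a single phase has norm less than one, and its bounded-real matrix makes each $\Phi_i$ negative definite for some $\lambda<1$.

The next result shows what unequal weights can achieve. Note that $\eta^*(kP_0)=k\eta^*(P_0)$.

**Corollary 1.** Let $0<\eta_0<\eta^*(P_0)/2$. There is $\sigma_0>0$ such that, for every $k\in(0,1]$ and every $\Omega\le\sigma_0^2I$, some controller (10) makes the loop with nominal plant $kP_0$ robustly stable with radius $k\eta_0$.

**Proof.** It suffices to solve the two-phase problem for $\Omega=\sigma_0^2I$, with output matrix $kC$. By Lemma 1, choose a strictly proper $K$ that stabilizes $P_0$ and satisfies $2\eta_0\|K(I-P_0K)^{-1}\|_\infty<1$. Set
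$$
\theta_i=\tfrac12,\qquad \rho_1=\frac1{\sigma_0},\qquad \rho_2=\frac{k^2}{\sigma_0},\qquad u_1=0,\qquad u_2=\frac2kK\hat y_1 .
$$
This controller stabilizes (9).

First let $k=1$. As $\sigma_0\to0$, every block of the weighted closed loop tends to zero in norm, except the block from $(d_1,d_2)$ to $\eta_0(\hat u_1,\hat u_2)$. That block has norm $2\eta_0\|K(I-P_0K)^{-1}\|_\infty<1$. Fix $\sigma_0<1$ small enough that the whole norm is less than one.

For general $k$, the norm condition says that
$$
k^{-2}\sum_i\big(|z_i|^2-|g_i|^2\big)
$$
is negative definite in the inputs at every frequency, including infinity. Substitute $(\hat y_i,\epsilon_{y,i},d_i)=k(\tilde y_i,\tilde\epsilon_i,\tilde d_i)$. The loop equations become independent of $k$. Since $\hat u_1=\epsilon_{u,1}$, the only terms of the form that depend on $k$ are
$$
-\frac{1-\sigma_0^2}{\sigma_0k^2}|\epsilon_{u,1}|^2+\frac{k^2}{\sigma_0}\big(\sigma_0^2|\tilde y_2|^2-|\tilde\epsilon_2|^2\big).
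$$
The first term is largest at $k=1$. The input $\tilde\epsilon_2$ enters only the second term, which is strictly concave in $\tilde\epsilon_2$ and has a nonnegative maximum. This maximum is also largest at $k=1$. Negative definiteness for $k=1$ therefore implies it for all $k\le1$, and Theorem 1 applies. $\square$

### 4.2 Thresholds Independent of the Plant

We now state the main result.

**Theorem 2.** Under Assumption 1, let the minimal part of the nominal plant be a ladder of index $\bar r$ with $m$ inputs. Suppose that one of the following holds:

- (a) $\bar r=1$, $m=1$ and $\sigma<1$;
- (b) $\bar r=1$ and $\sigma_1^2+\sigma_2^2<1$;
- (c) $\sigma<b_{\bar r}$.

Then there are a controller (5) and a number $\eta>0$ such that the loop is robustly stable with radius $\eta$, for all $\mu,\nu>0$.

By Lemma 3, case (a) covers generic SISO plants and case (b) covers generic square plants. Case (c) covers every nonzero SISO plant of order $n$ when $\sigma<b_n$. A plant with zero transfer function is stable under Assumption 1, and the zero controller suffices for it.

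The proof uses three lemmas. The first represents the samplers as a memoryless gain.

**Lemma 5.** Let $\sigma<1$. Along every solution,
$$
v=\Theta(t)\big((Cx,u)+e\big),\qquad e=w+(d,0)+\epsilon_0,\qquad |\epsilon_0(t)|^2\le\mu e^{-\nu t}, \tag{12}
$$
where $\Theta$ is measurable and, with blocks partitioned as $v$ is,
$$
\|\Theta\|\le\frac1{1-\sigma},\qquad \Theta_{11}\in\mathcal S(\sigma_1),\qquad \Theta_{22}\in\mathcal S(\sigma_2). \tag{13}
$$

**Proof.** Project $\epsilon$ radially onto the ball of radius $|\Omega^{1/2}v|$. Since $f\le0$, this gives $\epsilon=D\Omega^{1/2}v+\epsilon_0$, with $D$ measurable, $\|D\|\le1$, and $\epsilon_0$ as stated. Then (12) and the norm bound hold with $\Theta=(I-D\Omega^{1/2})^{-1}$.

If $(a_1,a_2)=\Theta(a,0)$, then
$$
|a_1-a|^2+|a_2|^2\le\sigma_1^2|a_1|^2+\sigma_2^2|a_2|^2 .
$$
As $\sigma_2<1$, we obtain $|a_1-a|\le\sigma_1|a_1|$, so $\Theta_{11}\in\mathcal S(\sigma_1)$. The argument for $\Theta_{22}$ is symmetric. $\square$

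We first work with instantaneous operations. A *schedule* for $(A,B,C)$ is a finite ordered list of operations at fixed, possibly equal, times in $[0,T]$. There are two kinds:

- A *reading* stores the vector $S_yCx$.
- A *kick* of size $a$ adds $BS_ua$ to $x$, where $a$ is a fixed linear function of earlier readings.

The matrices $S_y\in\mathcal S(\sigma_1)$ and $S_u\in\mathcal S(\sigma_2)$ are unknown and may differ at each operation. Between operations,
$$
\dot x=(A+BF(t)C)x,\qquad \|F(t)\|\le L, \tag{14}
$$
with $F$ unknown and measurable.

The schedule is *$L$-contracting* if $|x(T)|\le|x(0)|/4$ for all these choices. By repeating a schedule, it suffices to prove this with any factor less than one, in any fixed norm.

**Lemma 6.** Under any of (a)–(c), a terminal triple with $m$ inputs has an $L$-contracting schedule for every $L$. Each chain $y^{(r)}=H\hat u$, with $r\le\bar r$ and $H$ a nonsingular $m\times m$ matrix, has a $0$-contracting schedule of positive duration.

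**Proof.** For a terminal triple, polar decomposition gives an orthogonal $U$ such that $N=CBU$ is symmetric positive semidefinite. Its range is the range of $C$. Hence, with $y=Cx$ and $N^+$ the pseudoinverse, $V=y^TN^+y$ is positive definite in $x$.

Take a reading and immediately kick by $-aU$ times that reading, where $a>0$ is a small scalar. The change of $V$ is
$$
-2a\,y^T(U^TS_uU)S_yy+O(a^2)|y|^2 .
$$
In case (a), $S_u$ and $S_y$ are positive scalars bounded away from zero. In cases (b) and (c), we have $\sigma_1^2+\sigma_2^2<1$, that is, $\arcsin\sigma_1+\arcsin\sigma_2<\pi/2$. In all cases, therefore,
$$
y^T(U^TS_uU)S_yy\ge c|y|^2 .
$$
For small $a$, the two operations contract $V$ uniformly. They take no time, so $A$ and $F$ play no role. A chain with $r=1$ is terminal, and for $L=0$ idle time can be added without changing its state.

Let $r\ge2$, so that (c) holds. A singular value decomposition of $H$, followed by frequency scaling in each channel, shows that (2) can be brought below $1/\sigma$ for $P=H/s^r$. By Lemma 1, this is achieved by a strictly proper controller $(A_0,B_0,C_0)$, with state $x_0$.

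Connect this controller to the chain through $\hat y=S_yy$ and $\hat u=(1-\sigma_2^2)S_uu$. By (1),
$$
|(\hat y-y,\ \hat u-u)|\le\sigma|(\hat y,u)| .
$$
The transfer matrix in (2) maps the pair on the left to the pair on the right. The bounded real lemma thus gives one strict quadratic Lyapunov function for all the closed-loop matrices $\mathcal A(S_y,S_u)$.

Every $h$ time units, take a reading $\hat y$, kick by $h(1-\sigma_2^2)C_0x_0$, and add $h(A_0x_0+B_0\hat y)$ to $x_0$. The transition matrix of one step is $I+h\mathcal A(S_y,S_u)+O(h^2)$, which is a uniform contraction for small $h$. Starting from $x_0=0$, sufficiently many steps give the required schedule. $\square$

The next lemma is the central step. The first block of a ladder can be used to read and kick the tail with the *same* error sets $\mathcal S(\sigma_1)$ and $\mathcal S(\sigma_2)$. Relative errors therefore do not accumulate along the ladder.

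**Lemma 7.** Under any of (a)–(c), every ladder with $m$ inputs and index at most $\bar r$ has an $L$-contracting schedule for every $L$.

**Proof.** We use induction on the order. Terminal triples are covered by Lemma 6. Consider (3), fix $L$, and write $x=(\xi,x')$ with $\xi=(y,\dots,y^{(r-1)})$. All estimates below are uniform in $F$, $S_y$ and $S_u$.

*Step 1: clearing the first block.* We show that, for every $\tau>0$, there are schedules of duration $\tau$ whose transition matrices converge uniformly to
$$
Z_\tau:\ (\xi,x')\mapsto(0,e^{A'\tau}x'). \tag{15}
$$

For $0<h\le1$, let $\zeta=(y,h\dot y,\dots,h^{r-1}y^{(r-1)})$. In the time variable $t/h$, the vector $\zeta$ obeys the equations of the chain, up to a perturbation bounded by $ch|\zeta|+ch^r|x'|$. A kick of size $h^{1-r}a$ adds $HS_ua$ to its last block.

Take the chain schedule of Lemma 6, of duration $T_0$. Multiply its times by $h$ and its kicks by $h^{1-r}$. Comparison with the unperturbed chain shows that one run gives
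$$
|\zeta^+|\le(\tfrac14+ch)|\zeta|+ch^r\sup|x'| .
$$
During the run, the scaled state is bounded by $c|\zeta|+ch^r\sup|x'|$.

Repeat the run $J$ times, with $h=\tau/(JT_0)$. For large $J$,
$$
|\zeta(t)|\le c\,2^{-t/(hT_0)}|\xi(0)|+ch^r\sup_{[0,\tau]}|x'| . \tag{16}
$$
It follows that $\int_0^\tau|y|\,dt\le ch|\xi(0)|+ch^r\sup|x'|$. For large $J$, variation of constants in the equation for $x'$ now gives
$$
\sup_{[0,\tau]}|x'|\le c|x(0)|,\qquad x'(\tau)=e^{A'\tau}x'(0)+O(h)|x(0)| .
$$
Finally, (16) gives
$$
|\xi(\tau)|\le h^{1-r}|\zeta(\tau)|\le c\,(h^{1-r}2^{-J}+h)\,|x(0)| ,
$$
and the coefficient tends to zero as $J\to\infty$. This proves the claim. If the tail is absent, it also proves the lemma.

In Steps 2 and 3, we temporarily allow $Z_\tau$ as an exact operation, and start from $\xi=0$.

*Step 2: reading the tail.* Wait for a time $\tau$, take a reading, and apply $Z_\tau$. During the wait, $y^{(r)}=C'x'(0)+O(\tau)|x'(0)|$. The reading, multiplied by $r!/\tau^r$, therefore equals
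$$
S_yC'x'(0)+O(\tau)|x'(0)| .
$$
At the end, $\xi=0$ and $x'$ has changed by $O(\tau)|x'(0)|$.

*Step 3: kicking the tail.* Kick by $r!\tau^{-r}a$, wait for a time $\tau$, and apply $Z_\tau$. The kick sets $y^{(r-1)}$ to $b=r!\tau^{-r}HS_ua$. For fixed $F$ the system is linear, and the response to this kick alone satisfies
$$
y(t)=\frac{t^{r-1}}{(r-1)!}\,b+O(t^r)|b| .
$$
Its contribution to $x'(\tau)$ is $B'b\,\tau^r/r!+O(\tau^{r+1})|b|$. At the end, therefore, $\xi=0$ and
$$
x'=x'(0)+B'HS_ua+O(\tau)\big(|x'(0)|+|a|\big).
$$

*Step 4: composition.* By induction, the tail $(A',B'H,C')$ has a $0$-contracting schedule. Begin with $Z_\tau$ and then follow that schedule, with these replacements:

- each reading is replaced by Step 2;
- each kick is replaced by Step 3;
- each waiting interval of length $s>0$ is replaced by $Z_s$.

There are finitely many operations. Each acts on $x'$ and the stored readings as the tail operation does, up to $O(\tau)$. The final state thus has $\xi=0$ and $|x'|\le(1/4+O(\tau))|x(0)|$. Fix $\tau$ so that this factor is at most $1/3$.

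With $\tau$ fixed, all the operations are uniformly bounded linear maps on the state and the stored readings. Replace each of the finitely many maps (15) by a sufficiently accurate schedule from Step 1. The result is a genuine schedule with contraction factor at most $1/2$. $\square$

**Proof of Theorem 2.** Suppose first that the plant is minimal. Take an $L$-contracting schedule with $L=1/(1-\sigma)$. Replace each operation by an inserted time window of length $\ell$:

- In a reading window, $u=0$, and a separate block of $x_c$ integrates $\hat y/\ell$.
- In a kick window, $u=a/\ell$, where $a$ is the prescribed linear function of the stored readings.

At other times $u=0$ and $x_c$ is constant. At the end, reset $x_c$ and repeat. This is a controller of the form (5).

Fix any measurable $\Theta$ satisfying (13), and consider the linear loop defined by (12). If $e=0$, then
$$
\hat u=\Theta_{21}Cx+\Theta_{22}u,\qquad \hat y=\Theta_{11}Cx\quad\text{whenever }u=0 .
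$$
Between windows, the plant obeys (14) with $F=\Theta_{21}$. Up to $O(\ell)$, each window performs the corresponding operation, with $S_y$ or $S_u$ equal to the average of $\Theta_{11}$ or $\Theta_{22}$ over the window. These averages belong to the required sets by convexity. Fix $\ell$ small enough that one period, started with $x_c=0$, contracts $x$ by the factor $1/2$ for every such $\Theta$.

All coefficients are now bounded independently of $\Theta$. Let $x_j$ be the plant state at the start of period $j$, and let $E_j$ be the $\mathcal L_2$ norm of $e$ on that period. Then
$$
|x_{j+1}|\le\tfrac12|x_j|+cE_j ,
$$
and the $\mathcal L_2$ norm of $(X,v)$ on the period is at most $c(|x_j|+E_j)$. A nonzero $x_c(0)$ adds $c|x_c(0)|$ to these bounds in the first period only. Summing and using causality, we obtain
$$
\|X\|_t+\|v\|_t\le\Gamma\big(|X(0)|+\|e\|_t\big), \tag{17}
$$
with $\Gamma$ independent of $\Theta$.

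For a nonminimal plant, use the Kalman decomposition. By Assumption 1, the uncontrollable states add exponentially decaying inputs to the minimal part and its output. The remaining unobservable states form a stable cascade. Thus (17) still holds, with another $\Gamma$.

By Lemma 5, every event-triggered solution satisfies (17), and
$$
\|e\|_t\le\eta\|v\|_t+\|w\|_t+\sqrt{\mu/\nu}.
$$
Hence (7) holds for every $\eta<1/\Gamma$. $\square$

The range in case (a) cannot be enlarged.

**Theorem 3.** If $\sigma\ge1$, no controller (5) achieves (7), for any plant, even with $\Delta=0$. Consequently, a SISO plant of index 1 satisfying Assumption 1 can be robustly stabilized by a controller (5), with some positive radius, if and only if $\Omega_1<1$ and $\Omega_2<1$.

**Proof.** Choose a unit vector $a$, lying in either the $y$-block or the $u$-block, with $a^T\Omega a\ge1$. For large $R$, take $X(0)=0$, $\Delta=0$ and
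$$
w(t)=R\max\{1-R^2t,0\}\,a .
$$
Then $\|w\|_t^2\le1/3$ for all $t$, and $v=Ra$ until the next event.

Until that event, either $\hat u=0$ and $y=0$, or $\hat y=0$ and $u=0$. In both cases $(y,u)$ is orthogonal to $a$, and $|(y,u)|\le cRt$ for $t\le1$. Therefore
$$
f\le c^2R^2t^2-\mu e^{-\nu}.
$$
No further event occurs before the time $c'/R$, where $c'>0$ is independent of $R$. The energy of $v$ on $[0,1]$ is thus at least $c'R$, which contradicts (7) as $R\to\infty$. The second assertion follows from Theorem 2(a). $\square$

**Remark 2.** Theorem 2 does not prescribe the radius. Its construction uses separated time scales and large pulses, so $1/\Gamma$ may be small. For a given radius, Theorem 1 is the applicable result. Also, a larger threshold does not by itself imply fewer events, because the controller changes the signals being sampled. Beyond Lemma 4, we make no claim about the event rate.

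## 5 Extensions to Dynamic Triggers and Multiplicative Uncertainties

The dynamic mechanism of [1], based on [5], replaces $\mu e^{-\nu t}$ in (6) by the solution of
$$
\dot\chi=-\beta\chi-\alpha\big(|\epsilon|^2-v^T\Omega v\big),\qquad \alpha,\ \beta,\ \chi(0)>0 .
$$

**Corollary 2.** Use the controller of Theorem 2, and let $\Gamma$ be as in (17).

(i) With the dynamic mechanism, suppose $\Gamma(\eta+\sqrt{\alpha/\beta})<1$. Then the loop is Zeno-free and satisfies (7), with $\chi(0)/\beta$ in place of $\mu/\nu$.

(ii) With the static mechanism and the plant $(I+\Delta)P_0$, the loop is Zeno-free and satisfies (7) if $\Gamma\eta\|C\|<1$.

**Proof.** (i) From $f\le0$ we get $\chi(t)\ge\chi(0)e^{-(\alpha+\beta)t}$, so the proof of Lemma 4 applies. Lemma 5 holds with $|\epsilon_0|^2\le\chi$. Since $\dot\chi\le-\beta\chi+\alpha|v|^2$,
$$
\|\epsilon_0\|_t^2\le\frac{\chi(0)}\beta+\frac\alpha\beta\|v\|_t^2 .
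$$
Substitution in (17) proves the claim.

(ii) Lemmas 4 and 5 are unchanged. Substitute $\|d\|_t\le\eta\|C\|\,\|X\|_t$ in (17). $\square$

## 6 Comparisons and Examples

### 6.1 Limits of Time-Invariant Designs

For a SISO plant, the following errors satisfy the triggering inequality, with $\delta$ a real constant:
$$
\epsilon=(\delta\hat y,0),\quad|\delta|\le\sigma_1;\qquad\qquad \epsilon=(\delta\hat u,0),\quad|\delta|\le\sigma_2 . \tag{18}
$$
Any stability criterion that uses only this inequality to describe the samplers must cover them. This includes (8) and its refinements by scalings or multipliers. The next bounds follow from the conformal mapping argument of [10], and are included for comparison.

**Proposition 1.** Let $P_0$ be SISO and $\sigma<1$. Suppose an LTI controller $K$ internally stabilizes the nominal loop under all the errors (18).

(i) If $P_0$ has a real pole $p>0$ and a real zero $z>0$, then
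$$
\sigma_1\le\frac{|z^2-p^2|}{z^2+p^2}.
$$

(ii) If $P_0$ has a simple pole $p$ with $\operatorname{Re}p>0$ and residue $R$, then $\sigma_2\le|R|/\operatorname{Re}p$.

**Proof.** Put $G_1=(1-P_0K)^{-1}$ and $G_2=KG_1$. Both functions vanish at $p$. Stability under (18) implies that, in the open right half-plane, $\sigma_iG_i$ omits $(-\infty,-1]\cup[1,\infty)$. Hence
$$
\sigma_iG_i=\frac{2\varphi_i}{1+\varphi_i^2},
$$
where $\varphi_i$ is analytic, $|\varphi_i|<1$ and $\varphi_i(p)=0$. The Schwarz lemma gives $|\varphi_i(s)|\le|s-p|/|s+\bar p|$. Part (i) follows from $G_1(z)=1$, and part (ii) from $G_2'(p)=-1/R$. $\square$

For $k/(s-1)$, such LTI designs require $\sigma_2\le k$, even without uncertainty. Corollary 1 gives a threshold independent of $k\in(0,1]$ while retaining, for instance, 49% of the optimal radius.

The numerical example of [1] is a minimal second-order SISO plant with $CB=7$, so it has index 1. The optimal level $3.0683$ reported there restricts (8) to $\Omega_i<0.107$, however small $\eta$ is. Theorem 2 admits all $\Omega_1,\Omega_2<1$, each with some positive radius.

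### 6.2 A Nearly Cancelled Unstable Pole

Consider
$$
P_0(s)=\frac{s-z}{s^2-1},\qquad \kappa=1-z^2,\qquad z\to1,\ z\ne1 .
$$
Proposition 1 restricts LTI designs to $\sigma_1=O(|\kappa|)$. Moreover, for every stabilizing $K$, we have $G_2(1)=0$ and $|G_2'(1)|=2/|1-z|$. The Schwarz lemma then gives $\eta^*(P_0)\le|1-z|/4$. For this family, every threshold below one is compatible with a radius within a logarithmic factor of that bound.

**Proposition 2.** Fix $\Omega<I$. There is $c_0>0$ such that, for all $z\ne1$ sufficiently close to 1, some controller (5) achieves the radius $c_0|\kappa|/\log(1/|\kappa|)$.

**Proof.** Use the minimal realization
$$
\dot x_1=-zx_1+x_2+\hat u,\qquad \dot x_2=zx_2+\kappa x_1,
$$
with output $x_1$. Constants below are independent of $\kappa$ and $\Theta$. Put $a=(1-\sigma_1)(1-\sigma_2)$, and choose $\lambda<1$ larger than the maximum of $|1-aS_uS_y|$.

One period of the controller has two parts.

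1. Wait for a time $\tau$. Take a reading $Y$, then kick by $-aY/(\kappa\tau^2)$, each in a window of length $\tau^2$. Wait for a time $\tau$ again.
2. Perform $J=\lceil2\log|\kappa|/\log\lambda\rceil$ rounds. Each consists of a reading and a kick of $-a$ times that reading, in windows of length $\ell=\tau/J$.

If $e=0$ and $x_1(0)=0$, then $Y=\tau(S_y+O(\tau))x_2(0)$. The first part then multiplies $x_2$ by $1-aS_uS_y+O(\tau)$. This estimate is uniform in $\kappa$, because from the kick onward the equations in $(\kappa x_1,x_2)$ have bounded coefficients. Fix $\tau$ so that the modulus of this factor, multiplied by $e^{2z\tau}$, is at most $\lambda$.

For general data, let $E$ be the $\mathcal L_2$ norm of $e$ on the period, and put $N=|x(0)|+E$. After the first part,
$$
|\kappa x_1|\le cN,\qquad e^{2z\tau}|x_2|\le\lambda|x_2(0)|+c|x_1(0)|+cE .
$$
For small $|\kappa|$, each round gives $|x_1^+|\le\lambda|x_1|+c\ell\sup|x_2|+c\ell^{-1/2}E$. Hence, throughout round $j$,
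$$
|x_1|\le c\big(\lambda^jN/|\kappa|+\ell\sup|x_2|+\ell^{-1/2}E\big). \tag{19}
$$
Insert (19) in the equation for $x_2$. This gives $\sup|x_2|\le cN$, and shows that the term $\kappa x_1$ contributes $o(1)N$ to $x_2$ during the second part, as $\kappa\to0$. Since $\lambda^J\le\kappa^2$, the state at the end of the period satisfies
$$
|x_1|\le o(1)|x(0)|+c\ell^{-1/2}E,
$$
$$
|x_2|\le\lambda|x_2(0)|+c|x_1(0)|+o(1)|x(0)|+cE .
$$
For a fixed large $\Lambda$ and small $|\kappa|$, the unforced period map is therefore a uniform contraction in the norm $\Lambda|x_1|+|x_2|$. Its input gain is $O(\ell^{-1/2})$.

The reading in round $j$ also obeys the bound (19), and the $\mathcal L_2$ norm of its pulse is at most $\ell^{-1/2}$ times that bound. Summing squares, and using $J=o(1/|\kappa|)$, bounds the $\mathcal L_2$ norm of $v$ on the whole period by $c\ell^{-1/2}N/|\kappa|$. The gain from $e$ to $v$ is thus
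$$
O\big(1/(\ell|\kappa|)\big)=O\big(\log(1/|\kappa|)/|\kappa|\big).
$$
The small-gain step in the proof of Theorem 2, applied to this gain, bounds $v$ and hence $e$ for the stated radius. The bound on $X$ follows as in (17). $\square$

## 7 Conclusion

Linear periodic controllers overcome the threshold restriction of the time-invariant $H_\infty$ design without any change to the static trigger. For a prescribed radius, a two-phase $H_\infty$ problem of plant order extends that design for every stabilizable and detectable plant. When only a positive radius is required, the exact range for generic SISO plants is $\Omega<I$, and plant-independent ranges hold for generic square plants and for all SISO plants of a given order.

We have not determined the optimal thresholds for multivariable plants or for ladders of index greater than one, and Theorem 2 does not cover nonsquare plants. The largest radius attainable at a given threshold also remains open.
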